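# Global Convergence in Long-Horizon Neural ODEs: Impact of Activation Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is known to train wide Neural Ordinary Differential Equations (ODEs) to zero loss at a fixed time horizon $T$. The known argument needs a width exponential in $T$. In this paper we study long horizons, where the behavior of the activation at infinity becomes decisive. For smooth odd monotone activations that grow like $|z|^\alpha$ with $0<\alpha<1$, the Neural Tangent Kernel (NTK) grows polynomially in $T$. For all bounded ones, including $\tanh$, it grows like $\exp(\Theta(\log^2T))$, and the constant in the exponent lies asymptotically between $4/\pi$ and $5$. At widths $T^{O(1)}$ and $\exp(O(\log^2T))$, respectively, we prove that gradient descent converges globally at a linear rate independent of $T$. With a bounded activation and a long horizon, training is pure memorization: it leaves the predictions at new inputs almost unchanged.

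## 1 Introduction

A Neural ODE (Chen et al., 2018) applies one residual block continuously over a time horizon $T$. Its weights are shared over time, so a longer horizon gives more computation with no new parameters. Gao et al. (2025) analyzed the training of this model at fixed $T$. For smooth non-polynomial activations, they obtained a deterministic, strictly positive definite (SPD) limiting NTK and global convergence of gradient descent.

The first difficulty at long horizons is that this analysis rests on Grönwall's inequality. Its discretization error, its exchange of the depth and width limits, and its width condition all carry a factor $e^{C\sigma_wT}$, where $\sigma_w$ is the weight scale. Gao et al. observe that long horizons harm training, and they recommend $\sigma_w\sim1/T$. The model depends only on the product $\sigma_wT$, so this choice returns to a fixed horizon. It leaves open what happens when $\sigma_wT\to\infty$.

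The second difficulty is to find the true growth of the gradients. With $\tanh$, the hidden state grows linearly, and only a fraction $1/t$ of the neurons is unsaturated at time $t$. This count alone suggests a growth of $\exp(\Theta(\sqrt T))$, which is also the known rate for $\tanh$ ResNets with independent layers (Yang & Schoenholz, 2017). The true growth is much slower, because the set of unsaturated neurons is constantly renewed. To prove this, one must show that the direction of the hidden state never settles. One must then carry the gain over to finite width, where the Jacobian of the vector field still has norm of order one.

We resolve both difficulties for odd monotone activations with a sublinear power tail.

1. We show that the infinite-width hidden state turns at angular speed of order $1/t$ at every time. The proof needs no stationarity assumption.
2. We determine the growth of the NTK. It is polynomial for unbounded sublinear activations and $\exp(\Theta(\log^2T))$ for bounded ones.
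3. We bound the linearized flow of the finite-width model on the same scale. This replaces Grönwall's inequality and reduces the sufficient width from exponential to polynomial or quasi-polynomial.
4. We show that the condition number of the NTK is bounded uniformly in $T$. This gives global convergence at a horizon-independent rate. For bounded activations, we also show that training does not affect new inputs.

## 2 Preliminaries

### 2.1 Neural ODEs

For $x\in\mathbb S^{d-1}$ and $T\ge3$, the model is
$$
f(x;\theta)=\frac{v^\top\phi(h_T)}{\sqrt n},\qquad h_0=Ux,\qquad \dot h_t=\hat W\phi(h_t),\qquad \hat W=\frac W{\sqrt n}.\tag{1}
$$
Here $h_t\in\mathbb R^n$ and $\theta=(U,W,v)$. The initialization $\theta^0$ has independent $\mathcal N(0,1)$ entries. This is the model of Gao et al. (2025), with its variance hyperparameters absorbed into $T$, $\phi$ and the scale of the output.

**Assumption 1.** The activation $\phi$ is odd and nondecreasing. Both $\phi$ and $\phi'$ are Lipschitz, with constants $L_1,L_2\ge1$. For some $\alpha\in[0,1)$ and $a>0$, we have $\phi(z)/z^\alpha\to a$ as $z\to+\infty$. If $\alpha>0$, then also $\phi'(z)=O(|z|^{\alpha-1})$.

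The case $\alpha=0$ includes $\tanh$, erf, $\arctan$ and softsign. An example with $\alpha>0$ is $z(1+z^2)^{(\alpha-1)/2}$. Our results are stated in terms of the scale
$$
\Gamma=\begin{cases}T,&0<\alpha<1,\\ \exp(\log^2T),&\alpha=0.\end{cases}
$$
The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\phi$ and may change from line to line.

### 2.2 Neural Tangent Kernel

Write $\langle p,q\rangle_n=p^\top q/n$, with norm $\|\cdot\|_n$. For a diagonal matrix, $\|\cdot\|_n$ refers to its diagonal. Let $D_t=\operatorname{diag}\phi'(h_t)$. The adjoint state solves $\lambda_T=D_Tv$ and $\dot\lambda_t=-D_t\hat W^\top\lambda_t$, and
$$
\nabla_vf=\frac{\phi(h_T)}{\sqrt n},\qquad \nabla_Uf=\frac{\lambda_0x^\top}{\sqrt n},\qquad \nabla_Wf=\frac1n\int_0^T\lambda_t\phi(h_t)^\top dt.\tag{2}
$$
Bars mark quantities computed from a second input $\bar x$. The NTK (Jacot et al., 2018) is the inner product of the two gradients:
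$$
K_\theta(x,\bar x)=\langle\phi(h_T),\phi(\bar h_T)\rangle_n+x^\top\bar x\,\langle\lambda_0,\bar\lambda_0\rangle_n+\int_0^T\!\!\int_0^T\langle\phi(h_t),\phi(\bar h_s)\rangle_n\langle\lambda_t,\bar\lambda_s\rangle_n\,dt\,ds.\tag{3}
$$

## 3 NNGP and NTK at Long Horizons

### 3.1 NNGP: Growth and Turning of the Hidden State

At infinite width, each neuron follows a Gaussian process, whose covariance gives the neural network Gaussian process (NNGP) kernel. We realize this process as the solution of an ODE in a Hilbert space.

Let $\Omega$ carry independent standard Gaussians, split into countably many infinite blocks. Let $E_k\subset L^2(\Omega)$ be the closed linear span of block $k\ge0$, and let $\mathcal H=\bigoplus_kE_k$. Let $P_k$ project $\mathcal H$ onto $E_0\oplus\dots\oplus E_k$, and let $\mathcal F_k$ be the $\sigma$-algebra that these blocks generate. Then $L^2(\Omega)=\bigoplus_k\mathcal M_k$, where
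$$
\mathcal M_0=L^2(\mathcal F_0),\qquad \mathcal M_k=L^2(\mathcal F_k)\ominus L^2(\mathcal F_{k-1}).
$$
Fix a linear isometry $J:L^2(\Omega)\to\mathcal H$ that maps each $\mathcal M_k$ into $E_{k+1}$. It plays the role of $\hat W$, and it satisfies
$$
P_0J=0,\qquad P_{k+1}Jy=J\,\mathbb E[y\mid\mathcal F_k].\tag{4}
$$
Fix orthonormal $\chi_0,\dots,\chi_d\in E_0$. Define $u_t=u_t(x)\in\mathcal H$ by the globally Lipschitz equation
$$
u_0=\sum_{j=1}^dx_j\chi_j,\qquad\dot u_t=J\phi(u_t).
$$
Put $\Sigma(t,s)=\mathbb E\,\phi(u_t)\phi(\bar u_s)$ and $\dot\Sigma(t,s)=\mathbb E\,\phi'(u_t)\phi'(\bar u_s)$. Then $\mathbb E\,u_t\bar u_s=x^\top\bar x+\int_0^t\int_0^s\Sigma$, which is the covariance equation of Muça Cirone et al. (2023) and Gao et al. (2025). The law of $u(x)$ does not depend on $x$.

**Lemma 1.** The norm $r_t=\|u_t\|$ is nondecreasing, and $r_t\asymp(1+t)^{1/(1-\alpha)}$.

The next lemma is the central geometric fact. Define the transversal speed and displacement by
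$$
\nu_t=\operatorname{dist}(\dot u_t,\operatorname{span}u_t),\qquad\varrho(t,s)=\operatorname{dist}(u_s,\operatorname{span}u_t).
$$

**Lemma 2.** We have $\nu_t\asymp\|\dot u_t\|\asymp r_t^\alpha$. For every $\varepsilon\in(0,1)$, there is $c_\varepsilon\in(0,\frac12]$ such that
$$
(1-\varepsilon)\nu_t|t-s|\le\varrho(t,s)\le(1+\varepsilon)\nu_t|t-s|\qquad\text{whenever }|t-s|\le c_\varepsilon(1+t).
$$

A neuron is therefore unlikely to be unsaturated at two well-separated times. This allows us to split the horizon into a small number of *windows*, on each of which the gradient grows by a bounded factor.

**Lemma 3.** There is a function $\Sigma^+$ such that $\mathbb E[\phi'(u_t)\phi'(u_s)\zeta^2]\le\Sigma^+(t,s)$, both for $\zeta=1$ and for every unit vector $\zeta\in\mathcal H$. Moreover, $[0,T]$ can be partitioned into $m\le C\log\Gamma$ intervals $I$ with $\iint_{I\times I}\Sigma^+\le1/100$.

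The three lemmas are proved in Appendix B.

### 3.2 NTK: Growth of Gradients

Let $\mathcal H^\perp\subset\mathcal H$ consist of the variables orthogonal to every $u_t(x)$, and hence independent of them. The operator $A_t\zeta=J(\phi'(u_t)\zeta)$ maps $\mathcal H^\perp$ to itself (Appendix C). Let $\Psi(\tau,t)$ be the propagator of $\dot\zeta=A_\tau\zeta$ on $\mathcal H^\perp$, and set
$$
\xi^t_\tau=\Psi(\tau,t)\chi_0,\qquad G(t,s)=\mathbb E\,\xi^t_T\bar\xi^s_T.
$$
Theorem 2 will show that the limiting NTK is
$$
K_\infty(x,\bar x)=\Sigma(T,T)+\dot\Sigma(T,T)\Big[x^\top\bar x\,G(0,0)+\int_0^T\!\!\int_0^T\Sigma(t,s)G(t,s)\,dt\,ds\Big].\tag{5}
$$
Its diagonal value $K_T=K_\infty(x,x)$ is the limiting squared norm of the gradient.

**Theorem 1.** Suppose Assumption 1 holds.

1. If $0<\alpha<1$, then $cT^{2\alpha/(1-\alpha)}\le K_T\le T^C$.
2. If $\alpha=0$, then $c\le K_T\le\Gamma^C$. As $T\to\infty$,
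$$
\log K_T\sim\Upsilon(T):=\frac{4a^2}\pi\int_1^T\frac{\log t}{r_t\nu_t}\,dt,
$$
and
$$
\frac4\pi\le\liminf_{T\to\infty}\frac{\log K_T}{\log^2T}\le\limsup_{T\to\infty}\frac{\log K_T}{\log^2T}\le5.
$$

The proof is in Appendix C.

**Remark 1.** The growth is not monotone in the tail of the activation. For ReLU and softplus,
$$
r_t\ge\max\Big\{1,\int_0^t\mathbb E\phi(u_s)\,ds\Big\}\ge\max\Big\{1,\frac1{\sqrt{2\pi}}\int_0^tr_s\,ds\Big\},
$$
so already $\Sigma(T,T)$ is exponential in $T$. Unbounded sublinear tails thus give smaller gradients at long horizons than either linear or saturating tails.

## 4 Stability of Neural ODEs and Their Gradients at Finite Width

Fix inputs $x_1,\dots,x_N\in\mathbb S^{d-1}$, and put $\Lambda=N\Gamma$. Throughout this section, $n\ge\Lambda^C$ for a sufficiently large $C$.

Draw independent $\omega_1,\dots,\omega_n$ from $\Omega$. For $y\in L^2(\Omega)$, boldface denotes the sample $\mathbf y=(y(\omega_1),\dots,y(\omega_n))$. We use jointly measurable versions of all processes. We first build a Gaussian matrix that acts on samples almost as $J$ does, on the family
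$$
\mathcal Y=\big\{\phi(u_t(x_i)),\ \ \phi'(u_\tau(x_i))\,\xi^t_\tau(x_i)\ :\ i\le N,\ 0\le t\le\tau\le T\big\}.
$$

**Proposition 1.** There are a standard Gaussian matrix $W$, independent of $(\boldsymbol\chi_0,\dots,\boldsymbol\chi_d)$, and an event $\mathcal E$ of probability at least $1-n^{-c}$, such that $\|\hat W\|\le3$ on $\mathcal E$ and
$$
\mathbb E\big[\|\hat W\mathbf y-\mathbf{Jy}\|_n\,1_{\mathcal E}\big]\le\Lambda^Cn^{-1/20}\qquad\text{for every }y\in\mathcal Y.
$$

Take this $W$, take $U=(\boldsymbol\chi_1,\dots,\boldsymbol\chi_d)$, and draw $v$ independently. Then $\theta^0$ has the required law, and $\mathbf u_t$ is an approximate solution of (1) with independent coordinates. Grönwall's inequality would amplify its error by $e^{CT}$. The next result reduces this factor to $\Gamma^C$. Put $D^0_t=\operatorname{diag}\phi'(\mathbf u_t)$.

**Proposition 2.** There is $C_0=C_0(\phi)$ such that the following holds with probability at least $1-n^{-c}$, simultaneously for all $N$ inputs. Let $D_t$ be any measurable family of diagonal matrices with entries in $[0,L_1]$ and $\sup_t\|D_t-D_t^0\|_n\le\Gamma^{-C_0}$. Then the propagator of $\dot p=\hat WD_tp$ satisfies $\|\Phi(t,s)\|\le\Gamma^{C_0}$ for $0\le s\le t\le T$.

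The family $D_t$ may depend on $W$ in any way, so the bound remains available during training.

**Theorem 2.** Suppose Assumption 1 holds and $n\ge(N\Gamma)^C$. With probability at least $1-n^{-c}$, for all $i,j\le N$,
$$
|K_{\theta^0}(x_i,x_j)-K_\infty(x_i,x_j)|\le n^{-c},\qquad\sup_{\|\theta-\theta^0\|\le n^{1/4}}\|\nabla f(x_i;\theta)-\nabla f(x_i;\theta^0)\|\le n^{-c}.
$$

The proofs are in Appendices D, E and F.

**Remark 2.** For $\alpha=0$, the order $\log^2T$ of $\log n$ in Theorem 2 is optimal. Suppose both conclusions hold with error $1$, and only on the unit ball. A unit step along the gradient then changes $f$ by at least $\sqrt{K_T-1}-1$. But $|f|\le a(\|v^0\|+1)$ on that ball, and $\|v^0\|\le2\sqrt n$ with probability at least $3/4$. For large $T$, the conclusions can therefore have probability above $1/4$ only if $n\ge cK_T$.

## 5 Global Convergence Analysis at Long Horizons

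Strict positive definiteness at each $T$ would not give a useful rate, since the kernel diverges with $T$. We need to compare its smallest eigenvalue with its diagonal. The starting point is that the flow never increases the correlation between two inputs.

**Lemma 4.** If $|x^\top\bar x|\le\gamma\le1$, then $|\mathbb E\,u_t\bar u_s|\le\gamma r_tr_s$ for all $t,s$.

**Assumption 2.** The training data satisfy $x_i\in\mathbb S^{d-1}$, $|y_i|\le1$, and $|x_i^\top x_j|\le\gamma<1$ for $i\ne j$.

Antipodal inputs must be excluded because $f$ is odd in $x$. Let $H=[K_\infty(x_i,x_j)]_{i,j\le N}$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}\le NK_T$.

**Proposition 3.** Under Assumptions 1 and 2, $\lambda_{\min}\ge c_*K_T$, where $c_*\in(0,1)$ depends only on $\phi$, $N$ and $\gamma$. If $\alpha=0$, then also $|H_{ij}|\le T^{C_\gamma}$ for $i\ne j$, where $C_\gamma$ depends only on $\phi$ and $\gamma$.

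Let $e(\theta)=(f(x_i;\theta)-y_i)_{i\le N}$. Gradient descent on $\mathcal L=\frac12\|e\|^2$ is $\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k)$, and we write $e^k=e(\theta^k)$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $n\ge(N\Gamma/c_*)^C$, and $0<\eta\le1/\lambda_{\max}$. With probability at least $1-n^{-c}$, for every $k$:

1. The parameters satisfy $\|\theta^k-\theta^0\|\le3\sqrt{NK_T}\,\|e^0\|/\lambda_{\min}$.
2. The residual satisfies $\|e^k\|\le(1-\eta\lambda_{\min}/2)^k\|e^0\|$.

In particular, $\eta=1/(NK_T)$ gives the contraction factor $1-c_*/(2N)$ at every horizon.

For bounded activations, Theorem 1 and Proposition 3 give $H/K_T\to I$ as $T\to\infty$. The model then fits each example without affecting other inputs.

**Corollary 1.** In Theorem 3, let $\alpha=0$. Fix a test input $x\in\mathbb S^{d-1}$ with $|x^\top x_i|\le\gamma$ for all $i$. If $T\ge T_0(\phi,N,\gamma)$, then with probability at least $1-n^{-c}$,
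$$
\sup_k|f(x;\theta^k)-f(x;\theta^0)|\le\exp(-\log^2T)\,\|e^0\|.
$$

The proofs are in Appendix G.

## 6 Conclusions

At long horizons, the tail of the activation governs how a Neural ODE trains. Sublinear power tails give polynomial gradients and global convergence at polynomial width. Saturating tails give gradients of size $\exp(\Theta(\log^2T))$, global convergence at quasi-polynomial width, and memorization.

Two questions remain open. First, we have not proved that $\log K_T/\log^2T$ converges. If $\dot r_t/a$ tends to the value $\sqrt{2-4/\pi}$ suggested by stationary mean-field theory, then Theorem 1 gives the limit $\sqrt{2/((\pi-2)(4-\pi))}\approx1.43$. Second, Remark 2 concerns linearization on a unit ball. Gradient descent moves a much shorter distance, so with $\tanh$ it may converge already at polynomial width.

## Appendix A. Useful Mathematical Results

**Lemma 5** (Chevet–Gordon inequality with Gaussian concentration; Gordon, 1985). If $Z$ is an $n\times k$ standard Gaussian matrix and $B$ is deterministic, then for $t\ge0$,
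$$
\mathbb P\big(\|BZ\|>\|B\|_F+\|B\|(\sqrt k+t)\big)\le e^{-t^2/2}.
$$

**Lemma 6** (Gaussian conditioning; Bolthausen, 2014; Bayati & Montanari, 2011). Let $\mathcal G$ be a $\sigma$-algebra, let $Q=(q_1,\dots,q_M)$ have orthonormal random columns, and let $\tilde W$ be an $n\times n$ standard Gaussian matrix.

1. Suppose $\tilde W$ is independent of $\mathcal G$, and each $q_j$ is determined by $\mathcal G$ and $\tilde Wq_1,\dots,\tilde Wq_{j-1}$. Then $\tilde WQ$ is standard Gaussian and independent of $\mathcal G$.
2. Suppose each column $z_j$ of $Z$ is $\mathcal N(0,I_n)$ and independent of $(\mathcal G,q_1,\dots,q_j,z_1,\dots,z_{j-1})$. Suppose $\tilde W$ is independent of $(\mathcal G,Q,Z)$. Then $ZQ^\top+\tilde W(I-QQ^\top)$ is standard Gaussian and independent of $\mathcal G$.

*Proof.* For part 1, induction and rotational invariance show that, given the past, $\tilde W$ is still standard Gaussian on the complement of the earlier $q_j$.

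For part 2, let $\Pi_j$ project onto $\operatorname{span}(q_1,\dots,q_j)$. Given $\mathcal G$, $Q$ and $z_1,\dots,z_{M-1}$, the matrix $z_Mq_M^\top+\tilde W(I-\Pi_M)$ has the law of $\tilde W(I-\Pi_{M-1})$. Repeat this down to $M=0$. ∎

Below, $g,g_1,g_2$ are independent standard Gaussians. For $r\ge1$, put $\phi_r(z)=r^{-\alpha}\phi(rz)$, and put $\phi_\infty(z)=a\operatorname{sgn}(z)|z|^\alpha$. Let $b_k(r)$ be the coefficients of $\phi_r$ in the orthonormal Hermite basis. They vanish for even $k$. For $u,u'\in\mathcal H$ with norms $r,r'\ge1$ and correlation $\rho$, Mehler's formula (see Daniely et al., 2016) reads
$$
\mathbb E\,\phi(u)\phi(u')=(rr')^\alpha\sum_{k\ge1}b_k(r)b_k(r')\rho^k.\tag{6}
$$

**Lemma 7.** Let $u,u'\in\mathcal H$ with $\|u\|\ge1$.

1. We have $\|\phi(u)\|\asymp\|u\|^\alpha$. For each $k$, $\mu(k):=\inf_{r\ge1}\sum_{l>k}b_l(r)^2/\sum_lb_l(r)^2>0$.
2. For each $\varepsilon>0$, there is $\delta=\delta(\phi,\varepsilon)>0$ such that $\|u-u'\|\le\delta\|u\|$ implies $\|\phi(u)-\phi(u')\|\le\varepsilon\|\phi(u)\|$.
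3. For $\varrho\ge0$, $\sup_{b\in\mathbb R}\mathbb E[\phi'(b+\varrho g)(1+g^2)]\le C(1+\varrho)^{\alpha-1}$.

*Proof.* We have $|\phi_r(z)|\le C|z|^\alpha$. By dominated convergence, $r\mapsto\phi_r(g)$ is continuous from the compact set $[1,\infty]$ into $L^2$. Each $\phi_r$ is nonzero, odd and sublinear, so it is not a polynomial. This proves part 1.

If part 2 failed, there would be $r_j\to r\in[1,\infty]$ and $\delta_j,\delta_j'\to0$ such that
$$
\phi_{r_j}((1+\delta_j)g_1+\delta'_jg_2)-\phi_{r_j}(g_1)
$$
does not tend to zero in $L^2$. But this variable tends to zero almost surely and is dominated.

For part 3, we may assume $\varrho\ge1$. If $\alpha=0$, use $\int\phi'=2a$ and the boundedness of $(1+z^2)e^{-z^2/2}$. If $\alpha>0$, use $\phi'(z)\le C|z|^{\alpha-1}$ and $\sup_b\mathbb E[|b+g|^{\alpha-1}(1+g^2)]<\infty$. ∎

## Appendix B. Growth and Turning of the Hidden State

In this appendix, $\bar x=x$.

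**Proof of Lemma 1.** If $u,u'\in\mathcal H$ have nonnegative covariance, then $\mathbb E[\phi(u')\mid u]$ is odd and nondecreasing in $u$. Hence $\mathbb E\,\phi(u)\phi(u')\ge0$. By induction, all Picard iterates for $u_t$ have nonnegative covariances, and so $\Sigma\ge0$. Since $u_0$ is orthogonal to the range of $J$,
$$
r_t\dot r_t=\langle u_t,\dot u_t\rangle=\int_0^t\Sigma(t,s)\,ds\ge0.\tag{7}
$$
Also $\dot r_t\le\|\dot u_t\|\le Cr_t^\alpha$, which gives $r_t^{1-\alpha}\le C(1+t)$.

For $t\ge1$ and small $c$, the interval $[t-cr_t^{1-\alpha},t]$ therefore lies in $[0,t]$. On it, $\|u_t-u_s\|\le Ccr_t$, so Lemma 7(2) gives $\Sigma(t,s)\ge\frac12\|\phi(u_t)\|^2$. Now (7) yields $\dot r_t\ge cr_t^\alpha$ for $t\ge1$, which proves the lower bound. ∎

**Proof of Lemma 2.** Fix $t$ and $p\in(0,1)$. Write $e=u_t/r_t$ and $e'=\dot u_t/\|\dot u_t\|$, and put
$$
F(p)=\frac{\sum_kb_k(r_t)^2p^k}{\sum_kb_k(r_t)^2}\le p-\mu(1)(p-p^3).
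$$
The numbers $p_k=\|P_ke\|^2$ increase to $1$. Set $p_{-1}=0$.

For $k\ge1$, two copies of $u_t$ that are conditionally independent given $\mathcal F_{k-1}$ have correlation $p_{k-1}$. Hence (4) and (6) give $\|P_ke'\|^2=F(p_{k-1})$. This also holds for $k=0$.

Choose the first $k$ with $p_k\ge p$. The operator $e\otimes e-e'\otimes e'$ has rank at most two, with eigenvalues $\pm\sin\angle(e,e')$. Therefore
$$
\frac{\nu_t}{\|\dot u_t\|}=\sin\angle(e,e')\ge\|P_ke\|^2-\|P_ke'\|^2\ge p-F(p).\tag{8}
$$
Taking $p=\frac12$ gives $\nu_t\asymp\|\dot u_t\|\asymp r_t^\alpha$.

Now let $|t-s|\le c_\varepsilon(1+t)$, and let $\tau$ lie between $t$ and $s$. Lemma 1 gives $\|u_\tau-u_t\|\le Cc_\varepsilon r_t$. For small $c_\varepsilon$, Lemma 7(2) gives $\|\dot u_\tau-\dot u_t\|\le\varepsilon\nu_t$. So $u_s$ is within $\varepsilon\nu_t|t-s|$ of $u_t+(s-t)\dot u_t$, which proves the second claim. ∎

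**Proof of Lemma 3.** Write $u_t=r_tg_1$ and $u_s=bg_1+\varrho(t,s)g_2$. For each allowed $\zeta$, we have $\mathbb E[\zeta^2\mid g_1,g_2]\le(1+g_1^2)(1+g_2^2)$. Applying Lemma 7(3) first to $g_2$ and then to $g_1$, we may take
$$
\Sigma^+(t,s)=Cr_t^{\alpha-1}(1+\varrho(t,s))^{\alpha-1}.
$$
For $|t-s|\le c_{1/2}(1+t)$, Lemmas 1 and 2 give
$$
\Sigma^+(t,s)\le\begin{cases}C(1+t)^{-1}(1+|t-s|)^{-1},&\alpha=0,\\ C(1+t)^{-1-\alpha}|t-s|^{\alpha-1},&\alpha>0.\end{cases}
$$
Let $I=[t,t+\ell(1+t)]\cap[0,T]$ with $\ell\le c_{1/2}$. Then $\iint_{I\times I}\Sigma^+$ is at most $C\ell\log T$ in the first case and $C\ell^{1+\alpha}$ in the second. Choose $\ell=c/\log T$ and $\ell=c$, respectively. In both cases, $C\ell^{-1}\log T\le C\log\Gamma$ such intervals cover $[0,T]$. ∎

## Appendix C. Growth of the NTK

### C.1 Series expansion

Let $\zeta,\bar\zeta\in\mathcal H^\perp$. By independence, $\langle A_t\zeta,J\phi(\bar u_s)\rangle=\mathbb E[\phi'(u_t)\phi(\bar u_s)]\,\mathbb E\zeta=0$. Also $A_t\zeta\perp E_0$. Hence $A_t\zeta\in\mathcal H^\perp$. In the same way,
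$$
\langle A_t\zeta,\bar A_s\bar\zeta\rangle=\dot\Sigma(t,s)\langle\zeta,\bar\zeta\rangle,\qquad\langle A_t\zeta,\chi_0\rangle=0.
$$
Expanding $\Psi$ in iterated integrals therefore gives
$$
G(t,s)=1+\sum_{k\ge1}\ \int_{t<t_1<\dots<t_k<T}\ \int_{s<s_1<\dots<s_k<T}\ \prod_{j=1}^k\dot\Sigma(t_j,s_j).\tag{9}
$$

Now take $\bar x=x$, and put $\beta(I)=\iint_{I\times I}\dot\Sigma$. For $t\le\tau$ in $I$, the squared norm of the $k$th iterated integral in $\Psi(\tau,t)$ is an integral as in (9). Dropping the ordering of the $s_j$ bounds it by $\beta(I)^k/k!$. Thus
$$
\|\Psi(\tau,t)\|\le\sum_{k\ge0}\frac{\beta(I)^{k/2}}{\sqrt{k!}}.\tag{10}
$$
On each window of Lemma 3, this is at most $2$. Hence $\|\Psi(\tau,t)\|\le2^m\le\Gamma^C$ for all $t\le\tau\le T$, and $K_T\le\Gamma^C$.

All terms of (5) are nonnegative, so $K_T\ge\Sigma(T,T)\ge cr_T^{2\alpha}$. This proves Theorem 1(1) and the first claim of Theorem 1(2).

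### C.2 Bounded activations

Let $\alpha=0$. By Lemmas 1 and 2, the integrand of $\Upsilon$ is of order $(\log t)/t$, so $\Upsilon(T)\asymp\log^2T$.

The density of $(u_t,u_s)$ at $(z,z')$ is
$$
\frac1{2\pi r_t\varrho}\exp\Big(-\frac{z^2}{2r_t^2}-\frac{(z'-bz)^2}{2\varrho^2}\Big),\qquad\varrho=\varrho(t,s),\quad|b|\le r_s/r_t.
$$
Since $\int\phi'=2a$, we obtain
$$
\dot\Sigma(t,s)\le\frac{2a^2}{\pi r_t\varrho(t,s)}.\tag{11}
$$
By dominated convergence, the ratio of the two sides tends to $1$ when $r_t,\varrho\to\infty$ with $r_s/r_t$ bounded. We also have $\dot\Sigma(t,s)\le C/r_t$ and $\dot\Sigma(T,T)\ge c/r_T$.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Partition $[0,T]$ into $O_\varepsilon(\log T)$ intervals $I=[t_0,t_0+c_\varepsilon(1+t_0)]$, truncating the last. Use (11) and Lemma 2 when $|t-s|\ge1$, and the bound $C/r_t$ otherwise. For $t\in I$, this gives
$$
\int_I\dot\Sigma(t,s)\,ds\le\frac C{r_t}+\frac{4a^2}\pi\frac{\log(1+t)}{(1-\varepsilon)r_t\nu_t}.
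$$
Hence $\sum_I\beta(I)\le\Upsilon/(1-\varepsilon)+O_\varepsilon(\log T)$. By Cauchy–Schwarz, the sum in (10) is at most $C_\varepsilon e^{(1+\varepsilon)\beta(I)/2}$. Multiplying over the intervals and using (5), we get
$$
\log K_T\le\frac{1+\varepsilon}{1-\varepsilon}\Upsilon+O_\varepsilon(\log T).
$$

*Lower bound.* Fill $[T^\varepsilon,T]$ with consecutive intervals $I=[t_0,t_0(1+\log^{-2}T)]$, dropping the last incomplete one. In (9), keep only the terms in which each pair $(t_j,s_j)$ lies in a different square $I\times I$. This gives
$$
G(0,0)\ge\prod_I(1+\beta(I)).
$$
The proof of Lemma 3 shows that $\beta(I)\le C/\log T$. So $\log(1+\beta(I))=(1-o(1))\beta(I)$.

Let $t\in I$ be at distance at least $|I|/\log T$ from the endpoints. Integrate over $\log T\le|t-s|\le|I|/\log T$, where (11) is asymptotically an equality. With Lemma 2, this gives
$$
\int_I\dot\Sigma(t,s)\,ds\ge(1-o(1))\frac{4a^2}\pi\frac{\log t}{r_t\nu_t}.
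$$
The omitted values of $t$ account for a fraction $O(\varepsilon^2)+o(1)$ of $\Upsilon$. Since $K_T\ge cG(0,0)/T$, we obtain $\log K_T\ge(1-C\varepsilon^2-o(1))\Upsilon$. Letting $\varepsilon\to0$ proves $\log K_T\sim\Upsilon$.

*The constant $4/\pi$.* We have $2\dot r_t\nu_t\le\dot r_t^2+\nu_t^2=\|\dot u_t\|^2\le a^2$ and $\log r_t=\log t+O(1)$. Integration by parts gives
$$
\Upsilon\ge\frac8\pi\int_1^T\frac{\dot r_t}{r_t}\log t\,dt=\frac4\pi\log^2T+O(\log T).
$$

*The constant $5$.* As $r\to\infty$, $\phi_r\to a\operatorname{sgn}$ in Gaussian $L^2$. So $\Sigma(t,s)=\frac{2a^2}\pi\arcsin\rho+o(1)$ as $r_t,r_s\to\infty$, uniformly in the correlation $\rho$ of $(u_t,u_s)$. Likewise, $F(p)\to\frac2\pi\arcsin p$ in (8). Since $\frac34-\frac2\pi\arcsin\frac34>\frac15$, we have $\nu_t\ge a/5$ for large $t$.

Next put $q=a(t-s)/r_t$, and let $0\le q\le1-\varepsilon$. Then $s\ge0$ for large $t$, and $\|u_t-u_s\|\le qr_t$. Hence $r_s\ge\varepsilon r_t$ and $\arcsin\rho\ge\arccos q$. Since $\int_0^1\arccos q\,dq=1$, equation (7) gives $\liminf\dot r_t\ge2a/\pi$. Substituting both bounds into $\Upsilon$ gives $\Upsilon\le(5+o(1))\log^2T$. This completes the proof of Theorem 1. ∎

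## Appendix D. Coupling with the Finite-Width Model

We prove Proposition 1. Put $\varepsilon=n^{-1/20}$.

**Step 1: finitely many functions and levels.** The elements of $\mathcal Y$ have $L^4$ norm at most $\Gamma^C$. As elements of $L^2$, they are $\Gamma^C$-Lipschitz in $(t,\tau)$. This follows from $\|\Psi\|\le\Gamma^C$, Gaussian moment bounds, and the identity $\xi_\tau^t-\xi_\tau^{t'}=\Psi(\tau,t')(\xi^t_{t'}-\chi_0)$ for $t\le t'\le\tau$. So $\mathcal Y$ has an $\varepsilon$-net $\mathcal Y_0\subset\mathcal Y$ of size at most $\Lambda^C\varepsilon^{-2}$.

Fix an input and a time $t$, and set $\xi^t_\tau=\chi_0$ for $\tau<t$. Let $\Xi=\sup_\tau\|\xi_\tau^t\|$, and define
$$
d_k(\tau)=\Xi\,\|(I-P_k)u_\tau\|+\|(I-P_k)\xi_\tau^t\|.
$$
Let $y$ be $\phi(u_\tau)$ or $\phi'(u_\tau)\xi_\tau^t$. Comparing it with the $\mathcal F_k$-measurable variable $\phi(P_ku_\tau)$ or $\phi'(P_ku_\tau)P_k\xi_\tau^t$ gives
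$$
\|y-\mathbb E[y\mid\mathcal F_k]\|\le Cd_k(\tau).
$$
By (4), $d_{k+1}(\tau)\le C\int_0^\tau d_k$, so $d_k\le\Gamma^C(CT)^k/k!$. Hence there is $k_*\le\Gamma^C/\varepsilon$ such that every $y\in\mathcal Y$ is within $\varepsilon$ of $L^2(\mathcal F_{k_*})$.

**Step 2: an adapted orthonormal family.** For each $k\le k_*$, diagonalize the Gram matrix of the $\mathcal M_k$-components $y^{(k)}$ of the elements $y\in\mathcal Y_0$. For each unit eigenvector $(c_y)$ with eigenvalue $\sigma>\varepsilon^2/(k_*+1)$, keep the function $\sigma^{-1/2}\sum_yc_yy^{(k)}$.

List these functions in order of increasing $k$ as $\psi_1,\dots,\psi_M$. They are orthonormal, and every $y\in\mathcal Y$ is within $3\varepsilon$ of their span. Since $\|y^{(k)}\|_4\le2\|y\|_4$,
$$
M\le\Lambda^C\varepsilon^{-3}\le n^{1/4},\qquad\|\psi_j\|_4\le\Lambda^C\varepsilon^{-5/2}.
$$

**Step 3: the matrix.** Let $Y$ and $Z$ be the $n\times M$ matrices whose columns are the samples of $\psi_j$ and of $J\psi_j$. Write $Y=\sqrt n\,QR$ by Gram–Schmidt, making any measurable choice at degenerate steps. With $\tilde W$ an independent standard Gaussian matrix, define
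$$
W=ZQ^\top+\tilde W(I-QQ^\top).\tag{12}
$$
If $\psi_j\in\mathcal M_k$, then $\psi_1,\dots,\psi_j$ are $\mathcal F_k$-measurable. The standard Gaussian $J\psi_j\in E_{k+1}$ is independent of $\mathcal F_k$ and the earlier $J\psi_l$ jointly. By Lemma 6(2), $W$ is standard Gaussian and independent of the samples of $E_0$.

**Step 4: the error.** Put $S=R^\top R-I=Y^\top Y/n-I$. Then
$$
\mathbb E\|S\|_F^2\le M^2\max_j\|\psi_j\|_4^4/n\le\Lambda^C\varepsilon^4.
$$
Let $\mathcal E$ be the event that $\|S\|_F\le\varepsilon$ and $\|W\|,\|Z\|\le3\sqrt n$. It has probability at least $1-n^{-c}$.

On $\mathcal E$, we have $R-R^{-\top}=R^{-\top}S$. Here $R$ is upper triangular, $R^{-\top}$ is lower triangular, and $|R_{jj}-1|\le|R_{jj}-1/R_{jj}|$. Hence $\|R-I\|_F\le\|R^{-\top}S\|_F\le2\varepsilon$.

Write $y=\sum_jc_j\psi_j+y'$ with $y'$ orthogonal to all $\psi_j$, so that $\|y'\|\le3\varepsilon$. Since $\hat WY=ZR$,
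$$
\hat W\mathbf y-\mathbf{Jy}=Z(R-I)c+\hat W\mathbf y'-\mathbf{Jy}'.
$$
On $\mathcal E$, the first term has $\|\cdot\|_n$-norm at most $6\varepsilon\|y\|$. The expected norms of the other two sum to at most $12\varepsilon$. ∎

## Appendix E. The Linearized Flow at Finite Width

We prove Proposition 2 for one input; a union bound covers all $N$. The idea is to apply the propagator to one block of coordinates at a time. Each block explores only a small subspace, on which $W$ acts like a fresh Gaussian matrix.

Put $\delta=(32L_1T)^{-2}$ and $\kappa=\Gamma^{-C_1}$, where the large constant $C_1$ is fixed in Step 4. Subdivide the windows of Lemma 3 into a total of $L\le2T/\kappa$ *cells* of length at most $\kappa$. Let $B_j^0$ be the integral of $D_t^0$ over cell $j$.

**Step 1: reduction to a finite class.** Call a sequence of diagonal matrices $(B_j)_{j\le L}$ *admissible* if the differences $B_j-B_j^0$ have entries in $\kappa^2\mathbb Z\cap[-L_1\kappa,L_1\kappa]$ and are supported on a common set $A$ with $|A|\le\kappa^3n$. The differences and the set $A$ range over a deterministic class. Its size has logarithm at most
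$$
\kappa^3n\big[\log(e/\kappa^3)+L\log(1+2L_1/\kappa)\big]\le\kappa n.
$$

Suppose $\sup_t\|D_t-D_t^0\|_n\le\kappa^4$. Round the entries of $\int_{\text{cell }j}(D_t-D_t^0)\,dt$ toward zero to multiples of $\kappa^2$. Each cell has at most $\kappa^6n$ nonzero rounded entries, and $L\kappa^6\le\kappa^3$. So some admissible sequence satisfies
$$
\Big\|B_j-\int_{\text{cell }j}D_t\,dt\Big\|\le\kappa^2\qquad\text{for all }j.\tag{13}
$$

**Step 2: the subspace explored by a block.** Split the $n$ coordinates into at most $3L/\delta$ blocks of size at most $\delta n/L$. Fix admissible differences, a starting cell $j_0$, and a block with coordinate projection $P$. For $j\ge j_0$, put
$$
\Pi_j=(I+\hat WB_{j-1})\cdots(I+\hat WB_{j_0}),
$$
with $\Pi_{j_0}=I$. Let $V$ be the span of the columns of all $B_j\Pi_jP$. Then $\dim V\le\delta n$.

Condition on the samples $\omega_1,\dots,\omega_n$. By (12), these columns can be generated one after another by applying $\tilde W$ to their components orthogonal to $Q$. Orthonormalize these queries, and add further ones to reach $\lfloor\delta n\rfloor$. Lemma 6(1) gives an $n\times\lfloor\delta n\rfloor$ standard Gaussian matrix $Z'$, independent of the samples, such that
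$$
Wy=[Z,Z']\,c(y),\qquad\|c(y)\|=\|y\|,\qquad\text{for all }y\in V.\tag{14}
$$

For a cell $j$ in a window $I$, define
$$
w_j=B_j^0\int_ID_s^0\,ds,\qquad\beta_j=\int_{\text{cell }j}\int_I\Sigma^+(t,s)\,ds\,dt.
$$
The diagonal entries of $w_j$ are i.i.d. and lie in $[0,L_1^2\kappa T]\subset[0,1]$. Lemma 3 gives $\mathbb E\operatorname{tr}w_j/n\le\beta_j$ and $\mathbb E\,Z^\top w_jZ/n\preceq\beta_jI$. Since $M\le n^{1/4}$, Chebyshev's inequality shows that, outside an event of probability $CLn^{-1/4}$,
$$
\frac{\operatorname{tr}w_j}n\le\beta_j+n^{-1/8},\qquad\frac{\|w_j^{1/2}Z\|^2}n\le\beta_j+n^{-1/8}\qquad\text{for all }j.
$$
This event does not depend on the choices fixed above.

Let $P_A$ be the coordinate projection onto $A$. By Lemma 5, each of the bounds
$$
\|w_j^{1/2}Z'\|^2\le2\operatorname{tr}w_j+8\delta nL_1^2\kappa T,\qquad\|P_A[Z,Z']\|\le4\sqrt{\delta n}
$$
fails with probability at most $e^{-\delta n/2}$. There are at most $\Lambda^Ce^{\kappa n}$ choices of differences, cells and blocks, and $\kappa\le\delta/4$. So all these bounds hold together with probability at least $1-n^{-c}$. We work on the intersection of this event with $\mathcal E$.

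By (14), there are numbers $s_j$ such that, for all $y\in V$,
$$
\|w_j^{1/2}\hat Wy\|^2\le s_j\|y\|^2,\qquad\|P_A\hat Wy\|\le4\sqrt\delta\,\|y\|.\tag{15}
$$
Over the cells of any one window, they satisfy
$$
\sum_js_j\le\frac3{100}+3Ln^{-1/8}+16L_1^2T^2\delta\le\frac1{16}.
$$

**Step 3: growth over one window.** Let $p$ be a unit vector supported in the block. Then $\Pi_jp=p+\hat Wy_j$, where $y_j=\sum_{j_0\le l<j}B_l\Pi_lp\in V$. If the cells $i,\dots,j-1$ lie in one window and $i\ge j_0$, then, with sums over $i\le l<j$,
$$
y_j-y_i=\sum_lB_lp+\sum_lB_l^0\hat Wy_l+\sum_l(B_l-B_l^0)\hat Wy_l.
$$
Put $y_*=\max_{i\le l\le j}\|y_l\|$. We bound the three sums in turn.

- The first has norm at most $2L_1\kappa L\le4L_1T$.
- By Cauchy–Schwarz in each coordinate and (15), the second has squared norm at most $\sum_l\|w_l^{1/2}\hat Wy_l\|^2\le y_*^2/16$.
- By (15), the third has norm at most $4\sqrt\delta\,L_1\kappa L\,y_*\le y_*/4$.

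These bounds also hold for every intermediate index, so $y_*\le2\|y_i\|+8L_1T$. Iterating over the $m$ windows gives $\|\Pi_jP\|\le CT2^m$. Summing the squared norms over the blocks, we obtain
$$
\|\Pi_j\|\le\sqrt{3L/\delta}\;CT2^m\le B_*:=\Gamma^{C_2}\kappa^{-1/2}\qquad\text{for all }j\ge j_0,
$$
where $C_2$ does not depend on $C_1$.

**Step 4: return to continuous time.** By (13), the exact propagator over cell $j$ equals $I+\hat WB_j$ up to an error of norm $C\kappa^2$. The norms of these errors sum to at most $CT\kappa$. Expand a product of consecutive cell propagators in the errors. Its norm is at most
$$
\sum_{k\ge0}B_*^{k+1}\frac{(CT\kappa)^k}{k!}=B_*\exp\big(CT\,\Gamma^{C_2}\kappa^{1/2}\big).
$$
For large $C_1$, the exponential is at most $2$. The partial cells at the two ends cost another constant factor. The proposition follows with $C_0\ge4C_1$ sufficiently large. ∎

## Appendix F. NTK at Finite Width

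We prove Theorem 2. Here $U,W,v$ denote the initial values. We work on the intersection of the events of Propositions 1 and 2, which does not depend on $v$. Expectations are restricted to this event unless stated otherwise.

Call a random variable $X\ge0$ *moderate* if $\mathbb EX\le\Lambda^C$. Call it *negligible* if $\mathbb P(X>\Lambda^Cn^{-c})\le\Lambda^Cn^{-c}$. By Markov's inequality, a variable with mean at most $\Lambda^Cn^{-c}$ is negligible. So is the product of a negligible variable and a moderate one. Square roots, sums and maxima over pairs of inputs preserve negligibility. Since $n\ge\Lambda^C$ with $C$ large, it suffices to show that both errors in Theorem 2 are negligible.

**Step 1: hidden states.** Let $\|\theta-\theta^0\|\le n^{1/4}$. Its normalized weight matrix $\hat W_\theta$ satisfies $\|\hat W_\theta-\hat W\|\le n^{-1/4}$. The difference $\Delta_t=h_t-\mathbf u_t$ solves
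$$
\dot\Delta_t=\hat W\tilde D_t\Delta_t+\big(\hat W\phi(\mathbf u_t)-\dot{\mathbf u}_t\big)+(\hat W_\theta-\hat W)\phi(h_t),\qquad\tilde D_t=\int_0^1\operatorname{diag}\phi'(\mathbf u_t+s\Delta_t)\,ds.
$$
Stop at the first time when $\|\Delta_t\|_n=\Gamma^{-C_0}/L_2$. Proposition 2 applies to $\tilde D$, continued by $D^0$ after that time. So, until then,
$$
\|\Delta_t\|_n\le\varepsilon_*:=\Gamma^{C_0}\Big[n^{-1/4}+\int_0^T\|\hat W\phi(\mathbf u_s)-\dot{\mathbf u}_s\|_n\,ds+L_1n^{-1/4}\int_0^T(1+\|\mathbf u_s\|_n)\,ds\Big].
$$
The variable $\varepsilon_*$ does not depend on $\theta$, and it is negligible by Proposition 1. Outside an event of probability $\Lambda^Cn^{-c}$, the stopping level is therefore never reached, for any $\theta$ in the ball.

Then $\|D_t-D_t^0\|_n\le L_2\varepsilon_*\le\Gamma^{-C_0}$, so Proposition 2 applies to $D_t$. Expanding as in Step 4 of Appendix E, the propagator of $\hat W_\theta D_t$ has norm at most $\Gamma^{C_0}\exp(\Gamma^{C_0}L_1Tn^{-1/4})\le2\Gamma^{C_0}$.

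Write $\|p\|_{n,4}=(\frac1n\sum_lp_l^4)^{1/4}$. Since the entries of $D_t-D_t^0$ are bounded, Hölder's inequality gives
$$
\|(D_t-D_t^0)p\|_n\le C\sqrt{\varepsilon_*}\,\|p\|_{n,4}.\tag{16}
$$

**Step 2: gradients.** Let $\lambda^0$ solve the adjoint equation with $(\hat W,D^0,v)$. The difference $d_t=\lambda_t-\lambda_t^0$ satisfies
$$
\dot d_t=-D_t\hat W_\theta^\top d_t-(D_t-D_t^0)\hat W^\top\lambda_t^0-D_t(\hat W_\theta-\hat W)^\top\lambda_t^0.
$$
By Step 1 and (16),
$$
\sup_t\|d_t\|_n\le\Gamma^C\big(\sqrt{\varepsilon_*}+n^{-1/4}\big)\Big[1+\|v\|_{n,4}+\int_0^T\big(\|\hat W^\top\lambda_t^0\|_{n,4}+\|\lambda_t^0\|_n\big)dt\Big].
$$
Given everything except $v$, the entries of $\lambda_t^0$ and $\hat W^\top\lambda_t^0$ are centered Gaussians of variance at most $\Gamma^C$. So the bracket is moderate. The variable $\sup_t\|\mathbf u_t\|_n\le\|\mathbf u_0\|_n+\int_0^T\|\dot{\mathbf u}_t\|_n\,dt$ is moderate too.

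By (2), $\nabla f(x;\theta)$ is thus within a negligible distance of the vector obtained by substituting $(\mathbf u,\lambda^0)$ for $(h,\lambda)$. Neither this vector nor the bound depends on $\theta$. This proves the second claim of the theorem.

**Step 3: the kernel.** Take $\theta=\theta^0$. Write $\approx$ when the difference of two functions of $(t,s)$ is negligible at $(0,0)$, at $(T,T)$, and in $L^1([0,T]^2)$. Step 1 and Chebyshev's inequality give
$$
\langle\phi(h_t),\phi(\bar h_s)\rangle_n\approx\Sigma(t,s).\tag{17}
$$

Let $\Phi$ be the propagator of $\hat WD_t$, and put $X_t=D_T\Phi(T,t)$. Then $\lambda_t=X_t^\top v$. The matrices $X_t$ depend only on $(U,W)$, and both $v$ and $\boldsymbol\chi_0$ are standard Gaussian vectors independent of $(U,W)$. Given $(U,W)$ alone, the quadratic forms
$$
\langle X_t^\top v,\bar X_s^\top v\rangle_n\qquad\text{and}\qquad\langle X_t\boldsymbol\chi_0,\bar X_s\boldsymbol\chi_0\rangle_n
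$$
have the same mean $\operatorname{tr}(X_t\bar X_s^\top)/n$. Their variances are at most $2\|X_t\|^2\|\bar X_s\|^2/n$. The event that all $\|X_t\|\le\Gamma^C$ is determined by $(U,W)$, and by Step 1 it has probability at least $1-\Lambda^Cn^{-c}$. Hence
$$
\langle\lambda_t,\bar\lambda_s\rangle_n\approx\langle X_t\boldsymbol\chi_0,\bar X_s\boldsymbol\chi_0\rangle_n.
$$

Put $y_\tau=\phi'(u_\tau)\xi_\tau^t\in\mathcal Y$. Variation of constants gives
$$
\Phi(T,t)\boldsymbol\chi_0-\boldsymbol\xi_T^t=\int_t^T\Phi(T,\tau)\Big[\hat W(D_\tau-D_\tau^0)\boldsymbol\xi_\tau^t+\big(\hat W\mathbf y_\tau-\mathbf{Jy}_\tau\big)\Big]d\tau.
$$
By (16) and Proposition 1, its $\|\cdot\|_n$-norm is negligible, both for fixed $t$ and after integration in $t$. Using (16) at time $T$ and then Chebyshev's inequality, we get
$$
\langle\lambda_t,\bar\lambda_s\rangle_n\approx\langle D_T^0\boldsymbol\xi_T^t,\bar D_T^0\bar{\boldsymbol\xi}_T^s\rangle_n\approx\dot\Sigma(T,T)\,G(t,s).\tag{18}
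$$
Finally, $\sup_t\|\phi(h_t)\|_n$ is bounded by a moderate variable, and $|G|\le\Gamma^C$. Substituting (17) and (18) into (3) therefore gives (5) with a negligible error. ∎

## Appendix G. Strict Positive Definiteness and Global Convergence

**Proof of Lemma 4.** For a kernel $S$ on $\{x,\bar x\}\times[0,T]$, let $S^{[\gamma]}$ be obtained by multiplying its two same-input blocks by $\gamma$. We show that $S^{[\gamma]}$ is positive semidefinite (PSD) whenever $S$ is the covariance of a Picard iterate of $(u,\bar u)$. This holds for the constant first iterate, because $|x^\top\bar x|\le\gamma$.

Suppose it holds for $S$. For $k\ge1$, the kernel $(S^{\circ k})^{[\gamma]}$ is the Schur power $(S^{[\gamma]})^{\circ k}$ plus $\gamma-\gamma^k$ times the same-input blocks of $S^{\circ k}$. Both terms are PSD. By (6), the corresponding $\Sigma^{[\gamma]}$ is PSD. Integrating in both time variables proves the claim for the next iterate.

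The property passes to the limit, and the $2\times2$ minors give the lemma. ∎

**Proof of Proposition 3.** Choose $k_0\ge1$ with $\gamma^{k_0}\le1/(2N)$, and set $c_*=\mu(k_0)/2$. Let $R$ be the correlation matrix of $(u_T(x_i))_{i\le N}$. By Lemma 4 and Gershgorin's theorem, $R^{\circ k}\succeq\frac12I$ for all $k\ge k_0$.

At time $(T,T)$, with $b_k=b_k(r_T)$, the two kernel matrices are
$$
\Sigma=r_T^{2\alpha}\sum_kb_k^2R^{\circ k},\qquad\dot\Sigma=r_T^{2\alpha-2}\sum_kk\,b_k^2R^{\circ(k-1)}.
$$
The indices $k>k_0$ carry a fraction at least $\mu(k_0)$ of the weights $b_k^2$. They therefore carry at least that fraction of the weights $kb_k^2$. Hence $\Sigma\succeq c_*\Sigma_{11}I$ and $\dot\Sigma\succeq c_*\dot\Sigma_{11}I$.

The bracket in (5) is the Gram matrix $\Theta$ of the vectors
$$
\Big(x_i\otimes\xi_T^0(x_i),\ \int_0^T\phi(u_t(x_i))\otimes\xi_T^t(x_i)\,dt\Big),
$$
and its diagonal is constant. By the Schur product theorem,
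$$
H=\Sigma+\dot\Sigma\circ\Theta\succeq c_*(\Sigma_{11}+\dot\Sigma_{11}\Theta_{11})I=c_*K_TI.
$$

Now let $\alpha=0$ and $i\ne j$. By Lemma 4, the density of $(u_t(x_i),u_s(x_j))$ is at most $(2\pi r_tr_s\sqrt{1-\gamma^2})^{-1}$. So $\dot\Sigma(t,s)\le B^2/((1+t)(1+s))$, where $B=C(1-\gamma^2)^{-1/4}$. Then (9) gives
$$
G\le\sum_{k\ge0}\frac{(B\log(1+T))^{2k}}{(k!)^2}\le(1+T)^{2B},
$$
and (5) gives $|H_{ij}|\le T^{C_\gamma}$. ∎

**Proof of Theorem 3.** Work on the event of Theorem 2. For any $\theta,\theta'$ in its ball,
$$
|\langle\nabla f(x_i;\theta),\nabla f(x_j;\theta')\rangle-H_{ij}|\le\Gamma^Cn^{-c}\le\min\{1,\lambda_{\min}/(2N)\}.\tag{19}
$$
In particular, all these gradients have squared norm at most $2K_T$.

Given $(U,W)$, the initial output is $\mathcal N(0,\|\phi(h_T)\|_n^2)$. By (2), this variance is at most $2K_T$ on our event. Markov's inequality gives $\|e^0\|\le n^{1/8}$ outside a further event of probability $n^{-c}$.

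We argue by induction. Suppose that $\theta^0,\dots,\theta^k$ lie in the ball and that the residual bound holds up to step $k$. Then
$$
\sum_{l\le k}\|\theta^{l+1}-\theta^l\|\le\eta\sqrt{2NK_T}\sum_{l\le k}\|e^l\|\le\frac{3\sqrt{NK_T}\,\|e^0\|}{\lambda_{\min}}\le n^{1/4}.
$$
So the segment from $\theta^k$ to $\theta^{k+1}$ lies in the ball. Integrating along it gives $e^{k+1}=(I-\eta H^k)e^k$, where
$$
H^k_{ij}=\int_0^1\big\langle\nabla f\big(x_i;\theta^k+s(\theta^{k+1}-\theta^k)\big),\nabla f(x_j;\theta^k)\big\rangle\,ds.
$$
By (19), $\|H^k-H\|\le\lambda_{\min}/2$. Since $\|I-\eta H\|\le1-\eta\lambda_{\min}$, we get $\|e^{k+1}\|\le(1-\eta\lambda_{\min}/2)\|e^k\|$. This closes the induction. ∎

**Proof of Corollary 1.** Apply Theorem 2 and the off-diagonal bound of Proposition 3 to the $N+1$ inputs $x,x_1,\dots,x_N$. As in (19), step $k$ changes $f(x;\cdot)$ by at most $\eta\sqrt N(T^{C_\gamma}+1)\|e^k\|$. The total change is therefore at most
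$$
\frac{2\sqrt N\,(T^{C_\gamma}+1)}{c_*K_T}\,\|e^0\|.
$$
By Theorem 1(2) and $4/\pi>1$, this is at most $\exp(-\log^2T)\|e^0\|$ for large $T$. ∎

## Appendix H. Related Works

**Continuous-depth models.** The closest work is Gao et al. (2025), whose model and questions we take up. Muça Cirone et al. (2023) earlier derived the two-time covariance equation for weight-tied controlled ResNets and exchanged the width and depth limits. Both works keep the horizon fixed. Recent work on weight-tied depth studies how to rescale the residual branch (Wang et al., 2026) and how long the infinite-width description lasts in linear recurrences (Seleznova, 2026). We know of no earlier convergence theorem for (1) at a width subexponential in $T$.

**Signal propagation.** For ResNets with $L$ independent layers, Yang & Schoenholz (2017) found gradient growth $\exp(\Theta(\sqrt L))$ for $\tanh$ and polynomial growth for sublinear powers of ReLU. The observation that sublinear powers can outperform both extremes is theirs. With shared weights, their scalar recursions are replaced by the two-time series (9), and the law for $\tanh$ changes.

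**Random recurrent networks.** The substitution $h_t=t\,p(\log t)$ turns (1) into the network of Sompolinsky et al. (1988), with a gain that grows like $t$. Stationary mean-field calculations for that network predict a Lyapunov exponent logarithmic in the gain (see Crisanti & Sompolinsky, 2018). This prediction suggests the order $\log^2T$ and the conjectured constant in Section 6. Our proofs do not use it. Touboul (2026) surveys rigorous mean-field limits for such networks.

**Proof techniques.** Gaussian conditioning is due to Bolthausen (2014) and Bayati & Montanari (2011). The construction (12) is in the spirit of the coupling of Reeves (2025). For general first-order iterations, the error of state evolution can grow exponentially in the number of steps (Celentano et al., 2025). Proposition 2 avoids this by using the geometry in Lemma 2. The Hermite argument in Proposition 3 follows Daniely et al. (2016) and Nguyen & Mondelli (2020). The induction in Theorem 3 is the standard one of Du et al. (2019).
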